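# A Short Proof of Brown's Theorem on Incompletely Specified Loss Functions

Claude

*Autonomous unpublished manuscript*

*Independent normal means with known variances are to be estimated under weighted squared error, the nonnegative weights being known only to lie in a given set. Brown (1975) characterized the sets for which the usual estimator can be improved under all these losses at once. We give a short, self-contained proof. The improved estimator is of James-Stein type, with the squared norm replaced by the product of the two largest absolute coordinates and with a logarithmic cutoff. We also correct one point in the printed condition: the weights must be restricted to a subproblem before their closure is taken. For polyhedral cones of weights the order makes no difference.*

## 1. INTRODUCTION

Let $X_1,\dots,X_p$ be independent normal variables with unknown means $\mu_i$ and known variances $\sigma_i^2>0$, and let the loss in estimating $\mu$ be

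$$L_c(\mu,\delta)=\sum_{i=1}^p c_i(\delta_i-\mu_i)^2,\qquad c_i\ge 0. \tag{1.1}$$

For one fixed vector of positive weights, the usual estimator $\delta_0(x)=x$ is admissible when $p\le2$ and inadmissible when $p\ge3$. (See Stein [7], James and Stein [3], and [1, Theorem 1].)

Brown [1] supposed only that $c$ belongs to a given set $\mathcal C$, and asked when a single estimator improves on $\delta_0$ for the whole set. Two cases illustrate his answer.

*Case 1.* Every nonnegative $c$ is allowed. Then no improvement is possible.

*Case 2.* The weights are positive, $p\ge3$, and the ratios $c_i/c_j$ are bounded. Then improvement is possible, however large the bound.

His main result [1, Theorem 2] treats general $\mathcal C$. The hard half is the construction of the better estimator. Brown defines shrinkage functions through incomplete beta integrals, approximates their risk for large $\|\mu\|$, bounds the errors of the approximation in an appendix, and then averages over a random origin. He points out [1, Section 7] that Stein's integration by parts [8] would dispose of the error terms. The special functions and the averaging remain in that version. For the other half he combines the two-dimensional admissibility theorem of [3] with completeness and an induction on the coordinates.

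Our construction starts from one observation. If $A\ge B$ are the two largest of the numbers $|x_i|$, then $x_i/(AB)$ is a nondecreasing function of $x_i$. Its derivative is $1/(AB)$ when $|x_i|<B$, and it is $0$ for the two leading coordinates. In Stein's formula for the risk, the derivative terms therefore have the right sign whatever the weights. It only remains to control the size of the shrinkage in the largest coordinate, and a logarithmic cutoff does this. The result is one pointwise inequality, with no approximation or averaging. We also prove the admissibility half directly, without quoting any admissibility theorem.

Several ingredients come from earlier work. The compactness step in Section 4 is Brown's. So is the plan of letting the small coordinates pay for a mildly negative derivative in the large ones. Proposition 2 is a form of the known two-dimensional result of [3] and [7]. Its proof joins the information inequality method of Hodges and Lehmann [2] and Stein [7] to a standard use of the divergence theorem, and we claim no novelty for it. For a single loss, Zhou and Hwang [9] and Maruyama [5] replace the Euclidean norm in the James-Stein rule by other norms, including in [5] the largest $|x_i|$.

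The closest later work known to us is Shinozaki [6], which, as we recall it, gives explicit improved estimators for classes of quadratic losses. We were unable to consult that article. We therefore claim no priority for having an explicit estimator, and our comparison of proofs is with [1].

Section 2 sets up the problem, Section 3 constructs the estimator, and Section 4 states and proves the theorem. Section 5 contains an example showing that the correction to the printed condition is needed.

## 2. WEAK ADMISSIBILITY

Let $\mathcal C$ be any nonempty subset of $[0,\infty)^p$, and let $R_c(\mu,\delta)$ be the risk of a possibly randomized estimator $\delta$ under (1.1). Call $\delta$ *better* than $\delta_0$ if

$$R_c(\mu,\delta)\le R_c(\mu,\delta_0)\qquad\text{for all }\mu\in R^p,\ c\in\mathcal C,$$

with strict inequality for some pair $\mu,c$. If no estimator is better, $\delta_0$ is *weakly admissible relative to* $\mathcal C$.

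Dividing $X_i$, $\mu_i$ and $\delta_i$ by $\sigma_i$ gives the same problem with unit variances and weights $c_i\sigma_i^2$. We assume unit variances until the statement of the theorem.

Call the index $i$ *weighted* if $c_i>0$ for some $c\in\mathcal C$. Suppose $\delta$ is better than $\delta_0$. Its weighted coordinates have finite mean squared error at every $\mu$. By Jensen's inequality, replacing them by their conditional means given $x$ increases no risk. The other coordinates enter no loss and may be set equal to $x_i$. So if a better estimator exists, there is one of the form $\delta(x)=x-h(x)$ with

$$E_\mu h_i^2<\infty\ \text{ for all } i,\mu,\qquad h_i\equiv0\ \text{ for unweighted } i. \tag{2.1}$$

Whenever the $h_i$ have finite second moments, expanding the square gives

$$R_c(\mu,\delta_0)-R_c(\mu,\delta)=\sum_{i=1}^p c_i\Delta_i(\mu),\qquad \Delta_i(\mu)=2E_\mu\{(X_i-\mu_i)h_i\}-E_\mu h_i^2. \tag{2.2}$$

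## 3. A UNIFORM INADMISSIBILITY RESULT

Fix a set $I$ of at least three indices and a number $0<\alpha<1$. Let $A=A(x)$ and $B=B(x)$ be the largest and second largest of $|x_i|$, $i\in I$. Put

$$\psi(t)=\begin{cases}1,&0\le t\le1,\\ \max\{1-\alpha\log t,\,0\},&t>1,\end{cases}$$

and

$$g_i(x)=\frac{x_i}{AB}\,\psi\!\left(\frac{|x_i|}{B}\right),\quad i\in I;\qquad\quad \epsilon=\alpha^2e^{-1/\alpha}. \tag{3.1}$$

Set $g_i=0$ for $i\notin I$, and also on the null set where $B=0$. Write $s(c)=\sum_{i\in I}c_i$.

**Proposition 1:** *Let the variances be one, and let $\delta(x)=x-\epsilon g(x)$. If $c\in[0,\infty)^p$ satisfies*

$$c_j+c_k\le(1-\alpha)\,s(c)\qquad\text{for all distinct } j,k\in I, \tag{3.2}$$

*then for every $\mu$*

$$R_c(\mu,\delta_0)-R_c(\mu,\delta)\ \ge\ \epsilon\alpha^2\,s(c)\,E_\mu\frac1{AB}. \tag{3.3}$$

*Proof:* Write $\partial_i=\partial/\partial x_i$. Outside a null set, the numbers $|x_i|$, $i\in I$, are positive and distinct, and $A/B\ne e^{1/\alpha}$. For $i\in I$ there are then three possibilities.

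| Position of $x_i$ | $g_i$ | $AB\,\partial_i g_i$ |
|---|---|---|
| $\lvert x_i\rvert<B$ | $x_i/(AB)$ | $1$ |
| $\lvert x_i\rvert=B$ | $(\operatorname{sgn}x_i)/A$ | $0$ |
| $\lvert x_i\rvert=A$ | $(\operatorname{sgn}x_i)\,\psi(\lvert x_i\rvert/B)/B$ | $-\alpha$ or $0$ |

The last column is immediate, because each $A$ or $B$ appearing in the middle column is unchanged by a small change in $x_i$.

In the first two rows $ABg_i^2\le1$. In the third, $ABg_i^2=(A/B)\,\psi^2(A/B)$, where $0\le\psi\le1$ and $\psi$ vanishes beyond $e^{1/\alpha}$. Hence in every case

$$|\partial_ig_i|\le\frac1{AB},\qquad g_i^2\le\frac{e^{1/\alpha}}{AB}. \tag{3.4}$$

These bounds have finite expectation. Indeed, for any three distinct indices in $I$ we have $|x_jx_kx_l|\le AB^2\le(AB)^{3/2}$. Thus $1/(AB)\le|x_jx_kx_l|^{-2/3}$, and the right side is a product of three independent integrable factors.

Fix the coordinates other than $x_i$ at nonzero values. As a function of $x_i$, $g_i$ is continuous and piecewise continuously differentiable, and it vanishes outside a bounded interval. Integrate by parts in $x_i$, and then integrate over the other coordinates, as (3.4) permits. This gives Stein's identity $E_\mu\{(X_i-\mu_i)g_i\}=E_\mu\partial_ig_i$. By (2.2),

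$$R_c(\mu,\delta_0)-R_c(\mu,\delta)=\epsilon\,E_\mu\sum_{i\in I}c_i\,(2\partial_ig_i-\epsilon g_i^2). \tag{3.5}$$

Given $x$, let $j,k\in I$ be the indices with $|x_j|=A$ and $|x_k|=B$. The table and (3.2) yield

$$AB\sum_{i\in I}c_i\,\partial_ig_i\ \ge\ \{s(c)-c_j-c_k\}-\alpha c_j\ \ge\ \alpha s(c)-\alpha(1-\alpha)s(c)=\alpha^2s(c).$$

Also, by (3.4),

$$AB\sum_{i\in I}c_i\,\epsilon g_i^2\ \le\ \epsilon e^{1/\alpha}s(c)=\alpha^2s(c).$$

The sum in (3.5) is therefore at least $\alpha^2s(c)/(AB)$ almost everywhere. This proves (3.3). ∎

## 4. THE MAIN RESULT

For the converse direction we need to know that a loss involving at most two coordinates allows no improvement, even when all $p$ observations may be used.

We use one standard fact about exponential families [4, Theorem 2.7.1]. If $E_\mu|f(X)|<\infty$ for all $\mu$, then $E_\mu f(X)$ is infinitely differentiable in $\mu$, and its derivatives may be taken under the integral sign.

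**Proposition 2:** *Let the variances be one, and let $E_\mu h_i^2<\infty$ for all $i$ and $\mu$. Suppose $c\in[0,\infty)^p$ has one or two nonzero coordinates and $\sum c_i\Delta_i(\mu)\ge0$ for all $\mu$. Then $h_i=0$ a.e. for each $i$ with $c_i>0$.*

*Proof:* Relabel the coordinates and rescale $c$ so that $c_1,c_2\le1$ and $c_i=0$ for $i>2$. (If $p=1$, adjoin a second coordinate with $c_2=0$ and $h_2=0$.) Fix $\mu_3,\dots,\mu_p$, and define a smooth vector field on the $(\mu_1,\mu_2)$ plane by

$$v=(c_1E_\mu h_1,\ c_2E_\mu h_2).$$

Since $(\partial/\partial\mu_i)E_\mu h_i=E_\mu\{(X_i-\mu_i)h_i\}$, the hypothesis and Jensen's inequality give

$$2\operatorname{div}v\ \ge\ c_1E_\mu h_1^2+c_2E_\mu h_2^2\ \ge\ \|v\|^2. \tag{4.1}$$

Suppose the conclusion is false. Then the middle term of (4.1) is positive at every $\mu$. So the integral $F(r)$ of $\operatorname{div}v$ over the disc of radius $r>0$ about the origin is positive. Let $\oint$ denote integration with respect to arc length around that disc. The divergence theorem, the Cauchy-Schwarz inequality and (4.1) give

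$$F(r)^2\le\Big(\oint\|v\|\Big)^2\le2\pi r\oint\|v\|^2\le4\pi r\oint\operatorname{div}v=4\pi rF'(r).$$

Hence

$$\frac1{F(1)}\ \ge\ \int_1^\infty\frac{F'(r)}{F(r)^2}\,dr\ \ge\ \int_1^\infty\frac{dr}{4\pi r}=\infty,$$

a contradiction. ∎

For a nonempty set $I$ of indices, write $c_I=(c_i)_{i\in I}$. Let $\mathcal C_I^*$ be the closed convex cone in $R^I$ generated by $\{c_I:c\in\mathcal C\}$, with the origin removed. It is empty exactly when $I$ contains no weighted index.

**Theorem:** *Let $X_1,\dots,X_p$ be independent normal variables with unknown means and known variances $\sigma_i^2>0$, and let $\mathcal C\subset[0,\infty)^p$ be nonempty. Then $\delta_0$ is weakly admissible relative to $\mathcal C$ if and only if, for every nonempty $I\subset\{1,\dots,p\}$,*

$$\mathcal C_I^*\ \text{ is empty or contains a vector with at most two nonzero coordinates.} \tag{4.2}$$

*If (4.2) fails for a set $I$, then for a suitable $\alpha$ in (3.1) the estimator*

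$$\delta_i(x)=x_i-\epsilon\,\sigma_i\,g_i(x_1/\sigma_1,\dots,x_p/\sigma_p) \tag{4.3}$$

*has smaller risk than $\delta_0$ at every $\mu$ for each $c\in\mathcal C$ with $c_I\ne0$. It has the same risk as $\delta_0$ for the remaining $c$.*

*Interpretive Remarks:* In Case 1 every $\mathcal C_I^*$ contains a coordinate vector, so $\delta_0$ is weakly admissible. In Case 2, with unit variances and $c_i/c_j\le K$, condition (3.2) holds for $I=\{1,\dots,p\}$ and $\alpha=(p-2)/(p-2+2K)$.

The condition printed in [1, Theorem 2] uses $\mathcal C^*=\mathcal C^*_{\{1,\dots,p\}}$. It requires that, for every $I$,

$$\text{all } c\in\mathcal C^* \text{ vanish on } I,\ \text{ or some } c\in\mathcal C^* \text{ has one or two nonzero coordinates in } I. \tag{4.4}$$

The restriction to $I$ of a vector in $\mathcal C^*$ lies in $\mathcal C_I^*\cup\{0\}$. So (4.4) implies (4.2), and the theorem contains the sufficiency half of [1] as printed.

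The two conditions coincide whenever the projection of $\mathcal C^*\cup\{0\}$ on $R^I$ is closed. This holds for every polyhedral cone, and hence in Cases 1 and 2 and for all finite $\mathcal C$. Brown's proof of necessity first passes to the coordinates in $I$ and then uses closedness, so (4.2) is the condition his argument needs. Without closedness, (4.4) need not be necessary, as Remark 1 below shows.

*Proof:* The map $c_i\mapsto c_i\sigma_i^2$ is a linear homeomorphism which commutes with restriction and preserves the set of nonzero coordinates. It does not affect (4.2), so by Section 2 we may take all variances to be one.

Suppose (4.2) fails for $I$. Then $\mathcal C_I^*$ is nonempty and each of its vectors has at least three positive coordinates. On the compact set $\{c\in\mathcal C_I^*:s(c)=1\}$, the continuous function $\max_{j\ne k}(c_j+c_k)$ is positive and less than one. Write its maximum as $1-\alpha$, where $0<\alpha<1$. By homogeneity, (3.2) holds for every $c\in\mathcal C$. Proposition 1 now gives a strict improvement at every $\mu$ whenever $c_I\ne0$, and $\mathcal C$ contains such a $c$. When $c_I=0$ the two risks are equal, since $g_i=0$ outside $I$. This proves necessity and the assertion about (4.3).

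Conversely, suppose (4.2) holds for every $I$, and that $\delta=x-h$ satisfies (2.1) and is better than $\delta_0$. Take

$$I=\{i: h_i\text{ is not zero a.e.}\}.$$

This set is nonempty and its indices are weighted, so $\mathcal C_I^*$ is nonempty. Since $\Delta_i\equiv0$ outside $I$, (2.2) gives

$$\sum_{i\in I}c_i\Delta_i(\mu)\ge0\qquad\text{for all }\mu$$

whenever $c\in\mathcal C$. For each $\mu$ this is a homogeneous linear inequality in $c_I$, so it holds throughout $\mathcal C_I^*$. By (4.2) it holds for a vector with one or two nonzero coordinates. Extend that vector by zeros outside $I$. Proposition 2 then gives $h_i=0$ a.e. for some $i\in I$, contrary to the definition of $I$. ∎

## 5. REMARKS

*Remark 1:* The order of restriction and closure matters. Let $p=4$ and

$$\mathcal C=\{(t,t^2,t^2,1):0<t\le1\}.$$

This set, and hence $\mathcal C^*$, lies in the closed convex cone

$$\{c\in[0,\infty)^4:\ c_2=c_3\le c_1\le(c_2c_4)^{1/2}\}.$$

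In that cone $c_1,c_2,c_3$ are either all zero or all positive. So the printed condition (4.4) fails for $I=\{1,2,3\}$.

Nevertheless (4.2) holds for every $I$. If $4\in I$, letting $t\to0$ puts the fourth coordinate vector in $\mathcal C_I^*$. If $4\notin I$ and $1\in I$, dividing by $t$ and letting $t\to0$ puts the first coordinate vector there. Every other $I$ has at most two elements. Thus $\delta_0$ is weakly admissible, although (4.4) fails.

*Remark 2:* The cutoff has a simple explanation. Without it, the largest coordinate would have $g_i^2=1/B^2$, which overwhelms the gain $1/(AB)$ when $A/B$ is large. So $\psi$ must fall to zero, and its fall costs $-t\psi'(t)$ in units of the gain. Because $\int_1^\infty dt/t$ diverges, this cost can be kept below any positive bound. That is why an arbitrarily small share $\alpha$ of the weight, lying outside the two heaviest coordinates, is enough.

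*Remark 3:* The constant $\epsilon$ was chosen to keep the proof short, and it is very small when $\alpha$ is. We do not claim that (4.3) gives a practically important reduction in risk. The rotation invariant problem and the nonnormal extensions discussed in Sections 5 and 6 of [1] are separate from its main theorem and are not treated here.

## REFERENCES

[1] Brown, L.D., "Estimation with Incompletely Specified Loss Functions (the Case of Several Location Parameters)," *Journal of the American Statistical Association*, 70 (1975), 417–27.

[2] Hodges, J.L., Jr. and Lehmann, E.L., "Some Applications of the Cramér-Rao Inequality," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), 13–22.

[3] James, W. and Stein, C., "Estimation with Quadratic Loss," *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1 (1961), 361–79.

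[4] Lehmann, E.L. and Romano, J.P., *Testing Statistical Hypotheses*, 3rd ed., New York: Springer, 2005.

[5] Maruyama, Y., "$\ell_p$-Norm Based James-Stein Estimation with Minimaxity and Sparsity," arXiv:1402.0302 (2014).

[6] Shinozaki, N., "Estimation of a Multivariate Normal Mean with a Class of Quadratic Loss Functions," *Journal of the American Statistical Association*, 75 (1980), 973–6.

[7] Stein, C., "Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1 (1956), 197–206.

[8] Stein, C., "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9 (1981), 1135–51.

[9] Zhou, H.H. and Hwang, J.T.G., "Minimax Estimation with Thresholding and Its Application to Wavelet Analysis," *Annals of Statistics*, 33 (2005), 101–25.
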